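# Heavier Small Trees: A 1.44-Approximation for the Node-Weighted k-Cardinality Tree Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the problem of finding a maximum-weight subtree with at most $k$ vertices in an undirected graph with non-negative vertex weights. Seufert, Bedathur, Mestre and Weikum approximate it within a factor of $5(1+\epsilon)$, and the best published factor we know of is $2$. We give a deterministic polynomial-time $1.44$-approximation. The guarantee also holds when a root is prescribed and the cardinality bound is replaced by a budget on non-negative integer edge costs. The budget is never exceeded. The main ingredient is a prize-collecting algorithm that, up to an arbitrarily small additive error, keeps the full prize of a comparison tree and pays $1+1/e$ times its cost. The running time is a polynomial of very large degree.

**Keywords:** Heavy Subgraphs, Cardinality Constraints, Prize-Collecting Steiner Trees, Approximation Algorithms

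## 1 Introduction

How much of the weight of the best connected set of $k$ vertices can be collected in polynomial time? Is one half the limit?

The problem arises whenever a small, connected, high-scoring part of a network is sought, for example in protein interaction data. The Bonsai algorithm of Seufert et al. [13] collects a $\frac{1}{5(1+\epsilon)}$ fraction of the optimum. Paul et al. [11] later obtained one half. Both build on the primal-dual method of Goemans and Williamson [7], which loses a factor of two on edge costs.

We obtain the ratio $1.44$ on arbitrary undirected graphs with non-negative vertex weights, that is, more than $69\%$ of the optimal weight. The proof has two parts. First, we replace the factor two in the prize-collecting subroutine by $1+1/e$, up to a small additive error. Second, we turn prize-collecting solutions into one that obeys the size bound, which adds less than $0.073$ to the ratio. The improvement concerns the guarantee only: unlike Bonsai, our algorithm is not practical.

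Section 2 defines the problems, and Section 3 presents and analyzes the algorithm. Section 4 bounds its running time. Section 5 discusses earlier work and the ideas we borrow, and Section 6 concludes.

## 2 Preliminaries

Metrics may contain zero distances. A graph $Z$ in a metric $(V,d)$ has a subset of $V$ as its vertices and arbitrary pairs as its edges. We write $d(Z)$ for its length and $\mathrm{comp}(Z)$ for its number of components. For a function $f$ on vertices, $f(Z)$ is the sum over the vertices of $Z$. We put $n=|V|$ and $x^+=\max\{x,0\}$.

Given a tree and $t$ of its vertices, *shortcutting* yields a tree that is no longer, contains these vertices, and has at most $2t$ vertices. We also use a standard way of splitting trees.

**Lemma 1.** Let $y>0$, and consider a tree of length $L$ with non-negative edge lengths. Its vertices can be covered by at most $1+L/y$ edge-disjoint subtrees of length at most $3y$. If no edge is longer than $y$, these subtrees partition the edges, and each has length at least $y$ unless $L<y$.

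*Proof.* Suppose no edge is longer than $y$, and root the tree. While the length exceeds $3y$, take a lowest vertex whose subtree has length at least $y$. Each branch at this vertex is shorter than $2y$, so some set of branches has total length in $[y,2y)$. Split this set off. In the general case, first delete the edges longer than $y$; each pays for the component it creates. ∎

### 2.1 Cardinality-Constrained Weighted Trees

**Problem 1: Node-Weighted $k$-Cardinality Tree (KCT)**

*Given:* An undirected graph, rational vertex weights $w\ge0$, and an integer $k\ge1$.

*Goal:* Find a subtree with at most $k$ vertices and maximum weight.

KCT is strongly NP-hard [5]. We solve a more general problem.

**Problem 2: Budgeted Tree (BT)**

*Given:* A connected undirected graph with non-negative integer edge costs, rational vertex weights $w\ge0$, a root $o$, and an integer $B\ge0$.

*Goal:* Find a subtree containing $o$ with cost at most $B$ and maximum weight.

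KCT reduces to BT by taking unit costs and $B=k-1$, and trying every root within its component. We work in the shortest-path metric $d$ and denote the optimal weight by $\mathsf{OPT}$.

### 2.2 Prize-Collecting Steiner Trees

Our subroutine must respect a constant number of connectivity requirements.

**Problem 3: Prize Collecting with Ports**

*Given:* A metric $(V,d)$, prizes $p\ge0$, and a non-empty set $W\subseteq V$ of *ports*, partitioned into *groups*.

*Goal:* Maximize $\mathrm{net}(Z)=p(Z)-d(Z)$ over all *feasible* graphs $Z$. These are the graphs that contain $W$, connect each group, and have a port in every component.

With one port, this is the rooted prize-collecting Steiner tree problem. There, the method of [7] finds $Z$ with $\mathrm{net}(Z)\ge p(Z^*)-2d(Z^*)$ for every feasible $Z^*$.

For an *opening cost* $H$ we write $\mathrm{net}_H(Z)=\mathrm{net}(Z)-H\cdot\mathrm{comp}(Z)$.

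## 3 Algorithm

Throughout, $\alpha\in[1+1/e,\,3/2]$ is a fixed rational number, to be taken close to $1+1/e$.

### 3.1 Main Idea

**Theorem 1.** Let $\rho=1+\frac1e+\frac{e}{8(e+2)}<1.4399$. For every fixed $\epsilon>0$ there is a deterministic polynomial-time algorithm for BT that returns a tree containing the root, with cost at most $B$ and weight at least $\mathsf{OPT}/(\rho+\epsilon)$. In particular, KCT has a deterministic $1.44$-approximation.

If a solution may be disconnected, at an opening cost per component, it can be assembled from trees of constant size by rounding a linear program. This loses the factor $\alpha$ on lengths. We do so at increasing scales. After each scale, small prizes are absorbed into the metric, and the surplus of each self-financing region is moved to a single vertex. The factor $\alpha$ is lost only once over all scales.

To meet the budget, we guess a division of the instance into a constant number of independent cells. All cells but one use so little of the spare budget that Lagrangian relaxation loses almost nothing on them. In the remaining cell, every vertex is cheap to reach.

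### 3.2 Basic Algorithm

The basic algorithm addresses Problem 3. It has two subroutines.

**Packing.** The input of $\mathsf{Pack}$ is $(V,d,p)$, an opening cost $H>0$, and a constant integer $M\ge1$. For each non-empty $S\subseteq V$ with $|S|\le3M$, let $T_S$ be a minimum Steiner tree for $S$, joined to an artificial root by an edge of length $H$. Let $c_S$ be its total length. Solve

$$\max\Big\{\sum_S\xi_S\,(p(S)-\alpha c_S)\ :\ \sum_{S\ni v}\xi_S\le1\ \ (v\in V),\quad \xi\ge0\Big\}.\tag{1}$$

Initially no vertex is covered. In each round, draw a set $S$ with probability $\xi_S/n$, and nothing with the remaining probability. Buy the most profitable subforest of $T_S$ that joins uncovered vertices of $S$ to the artificial root or to covered vertices of $S$. Its profit is the prize of the vertices so joined, which become covered, minus its length. At the end, delete the artificial root and all components without prize. Lemma 3 fixes the number of rounds and removes the randomness.

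**Coarsening.** Fix an integer $K\ge300$. The input of $\mathsf{Coarsen}$ is an instance $(V,d,p)$ whose prizes are multiples of a *unit* $u$, and a scale $h$ that is a positive multiple of $u$. Put

$$\ell=K^2h,\qquad H=9\ell,\qquad M=KH/u.$$

- A *twig* is a tree $Q$ on at most $7\ell/u$ vertices, together with *claims* $x\ge0$ on its vertices. The claims are multiples of $u$ and satisfy $x(Q)\le3\ell$. The *price* of the twig is $(d(Q)-0.9\,x(Q))^+$.
- A *bough* is a list of $100$ twigs with connected union. Their claims must total at least $90\ell$, and at most $p(v)$ at each vertex $v$. The price of the bough is the sum of the twig prices.

Start from the complete graph with lengths $d$. For every bough, add an edge between any two of its vertices, with the price of the bough as its length. Let $d'\le d$ be the resulting shortest-path metric. The classes of the relation $d'=0$ are called *regions*.

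For each region $\mathcal R$, run $\mathsf{Pack}$ in $(V,d)$ with all prizes outside $\mathcal R$ set to zero, obtaining $F_{\mathcal R}$. Choose a vertex $v_{\mathcal R}\in\mathcal R$. Let $p'(v_{\mathcal R})$ be $(\mathrm{net}_H(F_{\mathcal R})-2H)^+$, computed with these restricted prizes and rounded down to a multiple of $h$. All other vertices get $p'=0$. The output is $(V,d',p')$, with unit $h$.

**Algorithm 1: NetWorth**

*Data:* An instance of Problem 3 with $|W|\le\omega$, and a number $P>0$.

1. Put $m=K^4$, $h_0=P/(Kn)$ and $s_i=2^{im}h_0$. Let $I\ge0$ be the largest integer with $s_I\le P/(K^4\omega)$, or $0$ if there is none.
2. Round the prizes down to multiples of $h_0$.
3. For every sequence $h_1,\dots,h_I$ with $h_i\in\{2s_{i-1},4s_{i-1},\dots,s_i\}$:
   - apply $\mathsf{Coarsen}$ with the scales $h_1,\dots,h_I$ in turn;
   - in the last instance, find by enumeration the best feasible forest on at most $2(2^{2m+1}K^4+1)\,\omega$ vertices;
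   - carry it back to the original instance using Lemma 5.
4. Return the best solution found.

### 3.3 Approximation Guarantee

We begin with one round of $\mathsf{Pack}$. Let $T$ be a rooted tree with lengths $c$ and prizes $p$, where the root has prize zero. For $A\subseteq V(T)$, call the root and the vertices of $A$ *anchors*. Let $g(A)$ be the maximum, over subforests of $T$, of the prize of the non-anchors joined to an anchor minus the length of the subforest.

The next lemma bounds $g$ from below by two linear functions. Because they are linear, correlations between covered vertices will not matter.

**Lemma 2.** There are a number $R\in[0,c(T)]$ and vectors $0\le\beta,\beta'\le p$, with $\beta(T)\le c(T)+R$ and $\beta'(T)\le R$, such that for every $A$

(i) $g(A)\ge(p-\beta)(T\setminus A)$, and

(ii) $g(A)\ge(p-\beta')(T\setminus A)-(c(T)-R)$.

*Proof.* Define the *loss* of a subforest as its length plus the prize of the non-anchors that it does not join to an anchor. We need subforests with loss at most $\beta(T\setminus A)$ and $\beta'(T\setminus A)+c(T)-R$, respectively.

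The *shadow* of a downward path is the set of vertices below its first edge. For $X\subseteq V(T)$, let $R(X)$ be the maximum total length of a family of downward paths with pairwise disjoint shadows contained in $X$. For disjoint sets we have $R(X)+R(Y)\le R(X\cup Y)$. Put $R=R(V(T))$.

*Part (ii).* Take a family attaining $R$, and buy all edges outside it at cost $c(T)-R$. Contract these edges, adding up prizes. A contracted vertex is an anchor if it contains one. What remains is a set of paths hanging from the root.

On one such path, let the $i$-th vertex from the root have prize $p_i$ and parent edge of length $c_i$. Put

$$\delta_0=0,\qquad \beta'_i=\min\{p_i,\ \delta_{i-1}+c_i\},\qquad \delta_i=\delta_{i-1}+c_i-\beta'_i .$$

Spread $\beta'_i$ over the original vertices subject to $\beta'\le p$. Since $\delta_i\ge0$, we get $\beta'(T)\le R$.

Consider a maximal run $a+1,\dots,b$ of non-anchors. Let $j$ be its last index with $\beta'_j<p_j$, if there is one. Then $\delta_j=0$, so joining $a+1,\dots,j$ to $a$ costs at most $\sum_{a<i\le j}\beta'_i$. The other vertices of the run have $p_i=\beta'_i$ and are left out. This proves (ii).

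*Part (i).* We run a growth process on $T$ that does not depend on $A$. Initially $\beta=0$, and each vertex is a cluster of radius $0$. A cluster $X$ owns its internal edges and an initial portion of each edge leaving it. These portions end at the *tips* of $X$. Let $\mathrm{len}(X)$ be the total length that $X$ owns.

A cluster is *active* if it avoids the root and $\beta(X)<p(X)$. The tips of an active cluster advance at rate $1$, and its radius $r$ grows at rate $1$. Meanwhile $\beta(X)$ grows at rate $2$, subject to $\beta\le p$. There is one exception: $\beta(X)$ stays constant while $X$ has a single tip and $\beta(X)>\mathrm{len}(X)+r$.

When two tips meet, their clusters merge, and the union takes the larger radius. The process ends when no cluster is active. An active cluster contains a vertex $v$ with $\beta(v)<p(v)$, and the cluster of this vertex has been active from the start. Hence the radius of an active cluster equals the current time.

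We claim that $\beta(X)\le\mathrm{len}(X)+R(X)$ at all times. Merging preserves this, and so does growth with at least two tips. An active cluster with one tip consists of all vertices below an edge. Its tip is at distance at least $r$ from the vertex $v$ just mentioned, so $R(X)\ge r$. As $\beta(X)$ then grows only while $\beta(X)\le\mathrm{len}(X)+r$, the claim follows. Summing over the final clusters gives $\beta(T)\le c(T)+R$.

Now fix $A$. For every cluster $X$ of radius $r$ and every set $J$ of its tips, we maintain the following statements about the part of $T$ owned by $X$.

(a) If $X$ has no anchor and $J\ne\emptyset$, some subtree containing $J$ has length plus omitted prize at most $\beta(X)+(|J|-2)r$.

(b) If $X$ has an anchor, some subforest joining every point of $J$ to an anchor has loss at most $\beta(X\setminus A)+|J|r$.

Both statements hold initially. Growth for time $\tau$ adds $|J|\tau$ to the length needed. This preserves (b), and it preserves (a) when $\beta(X)$ grows by $2\tau$. In the exceptional case, (a) holds because $\mathrm{len}(X)\le\beta(X)-r$.

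Suppose $X$ and $Y$, with radii $r\ge r'$, merge. There are three cases.

- Both have anchors. Take the union of their solutions.
- $Y$ has no anchor and no tip in $J$, and $r'<r$. Then $Y$ is inactive, so $p(Y)=\beta(Y)$. Omit $Y$ and use the solution for $X$.
- Otherwise, add the meeting point to both tip sets and take the union of the two solutions. A cluster with $j$ tips in $J$ contributes $j+1$ times its radius if it has an anchor, and $j-1$ times its radius if not. For $Y$, either this coefficient is non-negative or $r'=r$, so we may replace $r'$ by $r$. The contributions then sum to $(|J|-2)r$ if there is no anchor, and to $|J|r$ if there is one.

At the end, apply (b) with $J=\emptyset$ to the clusters with an anchor. Omit the other clusters, which have $p(X)=\beta(X)$. The total loss is at most $\beta(T\setminus A)$. ∎

**Lemma 3.** For constant $M$, $\mathsf{Pack}$ can be run deterministically in polynomial time so that its output $F$ satisfies, for every graph $Y$ and every $U\subseteq V(Y)$,

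$$\mathrm{net}_H(F)\ \ge\ p(U)-\alpha\,d(Y)-\alpha H\big(\mathrm{comp}(Y)+|U|/M\big)-H.$$

*Proof.* Give the edges of a spanning forest of $Y$ length zero, attach a pendant edge of length one to each vertex of $U$, and apply Lemma 1 with $y=M$. This partitions $U$ into at most $\mathrm{comp}(Y)+|U|/M$ sets of size at most $3M$, spanned by edge-disjoint subtrees of $Y$. The partition is a solution of (1).

Every component bought by $\mathsf{Pack}$ has paid for an edge to the artificial root. So $\mathrm{net}_H(F)$ is at least the total profit, and it suffices to make this profit at least the value of (1) minus $H$.

Let $A_j$ be the union of the sets drawn in the first $j$ rounds. It contains all covered vertices, and $\Pr[v\notin A_j]\ge q_j:=(1-1/n)^j$. Apply Lemma 2 to $T_S$, with prizes on $S$ only. Its right-hand sides do not increase as $A$ grows, so we may evaluate them at $A_j$. If $S$ is drawn in round $j+1$, the expected profit is therefore at least $q_j\,G_S(q_j)$, where

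$$G_S(q)=\Big(p(S)-R-\min\{c_S,\ (c_S-R)/q\}\Big)^+ .$$

This function is non-decreasing and at most $p(S)$. With $z=c_S-R$,

$$\int_0^1G_S(q)\,dq\ \ge\ p(S)-c_S-z\ln(c_S/z)\ \ge\ p(S)-(1+1/e)\,c_S ,$$

where the logarithmic term is zero if $z=0$. Since $q_j/n=q_j-q_{j+1}$, the expected profit of $t$ rounds is at least

$$\sum_S\xi_S\int_{q_t}^1G_S(q)\,dq\ \ge\ \sum_S\xi_S\,(p(S)-\alpha c_S)-q_t\,p(V).$$

Polynomially many rounds give $q_t\,p(V)\le H$.

To derandomize, compute $R,\beta,\beta'$ for each $S$ by a linear program of constant size. For each $S$ and $j$, fix the lower bound among (i), (ii) and $0$ that attains $q_jG_S(q_j)$. The sum of these bounds over the rounds, evaluated at the sets $A_j$, never exceeds the profit. Its conditional expectation, given the first draws, is computable from the probabilities $\Pr[v\notin A_j]$. The method of conditional expectations now applies. ∎

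Next we show that distances in $d'$ can be realized, even though different boughs may claim the same prize.

**Lemma 4.** Let $F$ be a graph in $(V,d)$ containing $a$ and $b$. In polynomial time, $F$ can be extended so that $b$ and all new vertices lie in the component of $a$, while $\mathrm{net}_H$ decreases by at most $d'(a,b)$.

*Proof.* Take a shortest path defining $d'(a,b)$, and let $\mathcal B_1,\dots,\mathcal B_t$ be its boughs in order. Regard its ordinary edges as twigs without claims.

Go through the boughs, adding each one that is vertex-disjoint from the current $F$. A tenth of its claims is at least $H$ and pays for the new component, so $\mathrm{net}_H$ drops by at most its price. Afterwards each $\mathcal B_i$ has a vertex $f_i$ in $F$. Put $f_0=a$ and $f_{t+1}=b$.

We connect $f_i$ to $f_{i+1}$ for $i=0,\dots,t$. These two vertices are linked by a chain of distinct twigs in which consecutive twigs intersect. The chain consists of twigs of $\mathcal B_i$, then ordinary edges, then twigs of $\mathcal B_{i+1}$; some of these stretches may be empty. If a twig of the first stretch meets one of the last, call the earliest such twig *special* and jump from it directly to the last stretch. Apart from the special twig, the claims in the chain now total at most $p(v)$ at each vertex $v$.

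While $f_i$ and $f_{i+1}$ are not connected, take the last twig that meets the component of $f_i$. From there on, take the first twig that meets another component of $F$. Add these two twigs and all twigs between them.

The twigs strictly between them are disjoint from $F$. We therefore collect all claims, except possibly those of the two end twigs and the special twig. The missing claims total at most $9\ell=H$, and the number of components decreases. So $\mathrm{net}_H$ drops by at most the prices of the twigs that had not been added before. Each twig is charged at most once. ∎

**Lemma 5.** A feasible $Z'$ in $(V,d',p')$ can be converted in polynomial time into a feasible $Z$ in $(V,d,p)$ with $\mathrm{net}(Z)\ge p'(Z')-d'(Z')-2H|W|$.

*Proof.* Let $Z'$ have $s$ vertices of positive prize. After shortcutting, it has at most $2(s+|W|)$ vertices. Let $F$ consist of these vertices and of the graphs $F_{\mathcal R}$ belonging to the $s$ prize vertices. Regions are disjoint, so

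$$\mathrm{net}_H(F)\ge p'(Z')+2Hs-2H(s+|W|).$$

Every component of $F_{\mathcal R}$ meets $\mathcal R$, so Lemma 4 connects it to $v_{\mathcal R}$ for free. Then apply Lemma 4 to each edge of $Z'$. ∎

For the converse direction, we follow a comparison solution through the scales. A *witness* for an instance with unit $u$ is an abstract forest $T$ with a map from its nodes to $V$, edge lengths $c$, and node prizes $\sigma\ge0$, satisfying three conditions:

- every edge is at least $\alpha$ times as long as the distance between the images of its ends;
- the prizes are multiples of $u$, and the nodes mapped to a vertex $v$ have total prize at most $p(v)$;
- every port is the image of a designated node, the designated nodes of each group lie in one tree, and every tree has a designated node.

Let $\mathrm{val}(T)=\sigma(T)-c(T)$, and let $\nu(T)$ count the nodes of positive prize. For $t\ge0$, put

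$$\varphi_T(t)=\max\{\sigma(F)-c(F)-t\cdot\mathrm{comp}(F)\ :\ F\text{ a subforest of }T,\text{ possibly empty}\}.$$

This function is non-negative and non-increasing, and $\varphi_T(0)=\sigma(T)$. In the rest of this subsection, $O(\cdot)$ hides absolute constants only.

**Lemma 6.** Let $T$ be a witness for the input of $\mathsf{Coarsen}$. Let $F$ attain $\varphi_T(h)$ and have $N$ components. Put

$$E=K^3h\,(N+|W|)+\frac{\sigma(T)-\varphi_T(h)+u\,\nu(T)}{K}.$$

Then the output has a witness $T'$, with prizes $\sigma'$, such that

(i) $\mathrm{val}(T')\ge\mathrm{val}(T)-O(E)$,

(ii) $\varphi_{T'}(t)\le\varphi_T(t)+O(E)$ for all $t\ge0$, and

(iii) $\sigma'(T')\le\varphi_T(h)+O(E)$ and $h\,\nu(T')=O(E)$.

*Proof.* Note that $\sigma(T)-\varphi_T(h)=\sigma(T\setminus F)+c(F)+hN$. By optimality, every edge of $F$ has length at most $h$, and

$$\sigma(Q)-c(Q)\le h\quad\text{for every subtree }Q\text{ disjoint from }F.\tag{2}$$

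Suppose a component of $F$ is split into edge-disjoint subtrees. For a member $Q$, let $\partial Q$ be the number of nodes it shares with other members, and let $Q^\circ$ be the set of its remaining nodes. Deleting $Q^\circ$ and the edges of $Q$ cannot improve $F$, so

$$c(Q)-\sigma(Q^\circ)\le h\,\partial Q.\tag{3}$$

The incidence graph of members and shared nodes is a tree. Hence $\sum_Q\partial Q$ is at most twice the number of members.

*Step 1: splitting $F$.* Using Lemma 1, split each component of $F$ into *blocks* with $y=K\ell$, and each block into *chips* with $y=\ell$. There are at most $N+c(F)/(K\ell)$ blocks and at most $N+2c(F)/\ell$ chips. Each block has at most $3K$ chips.

Call a block *good* if its length is at least $K\ell$ and all its chips satisfy $\sigma(Q^\circ)\ge0.9\,c(Q)$. At most $N$ blocks are too short. In any other block, a violating chip has length at least $\ell$, so (3) gives $\partial Q\ge K^2/10$. Thus at most $N+O((N+c(F)/\ell)/K^2)$ blocks are not good.

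The *parts* are the good blocks and the chips of the other blocks. Their number $N'$ is $O(KN+c(F)/(K\ell))$, so

$$\ell N'=O(E).$$

Assign each node of $F$ to one part containing it. For a part $\Pi$, let $s(\Pi)$ be its assigned prize minus its length, and let $\nu_\Pi$ count its assigned nodes of positive prize. By (3), applied to the parts, the negative values $s(\Pi)$ sum to at least $-2hN'$.

*Step 2: solid parts.* Call a part *solid* if it is a good block, or a chip with assigned prize at least $300\ell$. We claim that every solid part maps into a single region.

Take two nodes of a chip in a good block. The block has at least $K/3\ge100$ chips, so this chip belongs to a family of $100$ chips with connected union. Let each chip $Q$ in the family claim $\min\{\sigma(Q^\circ),3\ell\}$ from $Q^\circ$. This amount is at least $0.9\,c(Q)\ge0.9\ell$.

Shortcut the image of each chip. Keep the nodes with claims, the at most $99$ nodes shared within the family, and the two given nodes if present. The result is a twig of length at most $c(Q)/\alpha\le0.81\,c(Q)$, so its price is zero. These twigs form a bough of price zero containing the images of the two nodes. As the block is connected, the claim follows for good blocks.

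For a solid chip, use $100$ copies of it, each claiming $3\ell$ and keeping the two given nodes. This is again a bough of price zero.

In $T'$, all old nodes get prize zero. Edges of solid parts get length zero, and the other edges of $F$ keep their lengths. To a solid part $\Pi$ in the region $\mathcal R$ we attach a new leaf, mapped to $v_{\mathcal R}$, by an edge of length zero. The prize of this leaf is

$$\big(s(\Pi)-6H-2H\nu_\Pi/M\big)^+,$$

rounded down to a multiple of $h$.

These prizes are admissible. Apply Lemma 3 to the images of those parts in $\mathcal R$ that receive a positive prize, letting $U$ be the image of their assigned prize nodes. If there is at least one such part, we get

$$p'(v_{\mathcal R})\ge\sum_\Pi\big(s(\Pi)-\alpha H-\alpha H\nu_\Pi/M\big)-3H-h,$$

which covers the new prizes. Step 2 lowers the value by $O(\ell N')+2u\,\nu(T)/K=O(E)$.

*Step 3: the rest of $T$.* In each tree of $T$, take the minimal subtree containing its nodes in $F$ and its designated nodes. Call the union of these subtrees the *core*. The *key nodes* are the nodes of $F$, the designated nodes, and the nodes of degree at least three in the core.

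The core edges outside $F$ form $O(N+|W|)$ paths between key nodes, which we call *strands*. There are also $O(N+|W|)$ key nodes outside $F$. The *bush* of a core node consists of that node and everything hanging off the core there.

Delete everything that hangs off a key node. For a key node in $F$, this does not lower the value, by optimality of $F$. For any other key node it loses at most $h$ by (2), including the node's own prize.

Consider a strand whose ends map to $a$ and $b$. Let $c_\Gamma$ be its length together with that of its interior bushes, and let $\sigma_\Gamma$ be the prize of these bushes. We claim that

$$\alpha\,d'(a,b)\le c_\Gamma-\sigma_\Gamma+200\ell+2\sigma_\Gamma/K^2.\tag{4}$$

First reduce every bush with prize above $\ell$ to a bare node without prize. By (2), each reduction raises length minus prize by at most $h$, for a total of at most $\sigma_\Gamma/K^2$.

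Next group consecutive bushes into runs with prize in $[\ell,2\ell]$, leaving a remainder with prize below $\ell$. A run, together with the strand edge after it, shortcuts to a twig that claims the prize of the run and keeps both ends of its portion of the strand. Let $c_Q$ and $\sigma_Q$ be the length and prize of this piece. As $0.9\alpha\ge1$, the price of the twig, multiplied by $\alpha$, is at most $(c_Q-\sigma_Q)^+$. By (2), this is at most $c_Q-\sigma_Q+h$. The terms $h$ again total at most $\sigma_\Gamma/K^2$.

Every $100$ consecutive twigs form a bough. Traverse the first edge, the leftover runs and the remainder by ordinary edges, giving up less than $200\ell$ of prize. This proves (4).

Replace the strand and its interior bushes by a single edge of length $\max\{\alpha d'(a,b),\,c_\Gamma-\sigma_\Gamma\}$. This completes the witness $T'$. By (4), Step 3 loses $O(E)$, which proves (i).

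For (ii), expand a subforest of $T'$ as follows. Replace each strand edge by the strand with its interior bushes. Whenever an edge or the new leaf of a solid part is used, take the whole part instead. The result is a subforest of $T$ with no more components, and its prize minus length is smaller by at most $2hN'$.

For (iii), we have $\nu(T')\le N'$ and

$$\sigma'(T')\le\sum_\Pi s(\Pi)^+\le\varphi_T(h)+hN+2hN'.\qquad∎$$

We can now prove the guarantee of the basic algorithm.

**Theorem 2.** Fix $\epsilon>0$ and $\omega$, and let $K$ be a sufficiently large constant. Given an instance of Problem 3 with at most $\omega$ ports and a number $P>0$, NetWorth returns a feasible $Z$ in deterministic polynomial time. For every feasible $Z^*$ with $p(Z^*)\le P$,

$$\mathrm{net}(Z)\ \ge\ \max\Big\{p(Z^*)-\alpha\,d(Z^*),\ \ \frac{p(Z^*)}{\alpha}-d(Z^*)\Big\}-\epsilon P .$$

*Proof.* A spanning forest of $Z^*$, with lengths $\alpha d$ and the rounded prizes, is a witness $T_0$. Its value is at least $p(Z^*)-\alpha d(Z^*)-P/K$.

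Write $\varphi_i$ for $\varphi_{T_i}$, and suppose $T_{i-1}$ has been constructed. If a forest attaining $\varphi_{i-1}(h)$ has $N$ components, then $hN/2\le\varphi_{i-1}(h/2)-\varphi_{i-1}(h)$. Hence one of the $m$ choices of $h_i$ satisfies

$$h_iN_i\le\frac2m\big(\varphi_{i-1}(s_{i-1})-\varphi_{i-1}(s_i)\big).$$

Apply Lemma 6 with this choice to obtain $T_i$ and $E_i$, and put $\mathcal E=\sum_iE_i$. By (ii), the differences above telescope up to an error of $O(\mathcal E)$. Together with (iii) and the choice of $I$, this gives

$$\sum_iK^3h_iN_i\le\frac2K\big(P+O(\mathcal E)\big),\qquad \sum_iK^3h_i|W|\le\frac{2P}K,$$

$$\sum_i\big(\varphi_{i-1}(0)-\varphi_{i-1}(h_i)\big)\le P+O(\mathcal E),\qquad \sum_ih_{i-1}\,\nu(T_{i-1})\le\frac PK+O(\mathcal E).$$

Thus $\mathcal E=O((P+\mathcal E)/K)$, and so $\mathcal E=O(P/K)$ for large $K$.

By (ii) at $t=0$, the total prize of $T_I$ is at most $2P$. Its positive prizes are at least $h_I\ge2^{-2m}P/(K^4\omega)$. After shortcutting, the image of $T_I$ is therefore small enough to be covered by the enumeration. Its net worth is at least

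$$\sigma(T_I)-c(T_I)/\alpha\ \ge\ \max\{\mathrm{val}(T_I),\ \mathrm{val}(T_I)/\alpha\}.$$

By (i), $\mathrm{val}(T_I)\ge\mathrm{val}(T_0)-O(P/K)$. Lemma 5 loses a further $\sum_i18K^2h_i\omega=O(P/K)$. The running time is checked in Section 4. ∎

### 3.4 Guessing the Layout of the Optimum

We return to BT. Fix a rational $\eta\in(0,1/200]$. A *layout* consists of a number $D>0$, a *connector* graph $C$ containing $o$, and pairwise disjoint *cells* $V_0,\dots,V_t\subseteq V$ with budgets $B_i>0$. The ports of a cell are its vertices in $C$, and they come with a partition into groups. There are three types of cell.

- $V_0$ is the *hub*, which may be empty. Its groups are singletons, and each of its vertices is within distance $\eta D$ of a port.
- A *small cell* has diameter at most $\eta D$ and budget $B_i\le\eta D$.
- A *corridor* has a single group $\{a,b\}$, possibly with $a=b$. It has $B_i\le d(a,b)+\eta D$, and all its vertices satisfy $d(a,v)+d(v,b)\le d(a,b)+2\eta D$.

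Each of $V_1,\dots,V_t$ is a small cell or a corridor. Put $\kappa_i=d(a,b)$ for a corridor, and $\kappa_i=0$ otherwise.

**Lemma 7.** In polynomial time one can list layouts, with a constant number of cells and connector vertices, such that one of them has the following properties.

(i) The union of $C$ with any feasible graphs in the cells is connected.

(ii) $d(C)+\sum_iB_i\le B+\frac12-\frac D4$.

(iii) There are feasible forests $Z_i^*$ in the cells with $d(Z_i^*)\le B_i$, whose union with $C$ has weight between $(1-\eta)\mathsf{OPT}$ and $\mathsf{OPT}$.

*Proof.* Let $T^*$ be an optimal tree in the metric. We may assume that it has an edge and that $\mathsf{OPT}>0$. Constants in this proof may depend on $\eta$.

*Step 1: creating slack.* Working upward in $T^*$, mark a vertex whenever it and the unmarked components just below it together weigh more than $\eta\mathsf{OPT}/2$. Also mark $o$ and all lowest common ancestors of marked vertices.

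Split $T^*$ at the marked vertices, and bundle light pieces that hang from the same marked vertex. This gives a constant number of edge-disjoint *segments*. Each has one or two marked vertices, and its unmarked vertices weigh at most $\eta\mathsf{OPT}$.

For a segment $S$, let $T^*-S$ be obtained by deleting the edges and unmarked vertices of $S$. If it has two components, let $\mathrm{gap}(S)$ be the distance between them; otherwise let $\mathrm{gap}(S)=0$. Put

$$\Delta=\max_S\big(d(S)-\mathrm{gap}(S)\big)\ge0,$$

and let $D$ be the power of two with $D\le\Delta+\frac12<2D$.

Delete a maximizing segment and, if necessary, close the gap by one new edge. The resulting tree $T$ has weight at least $(1-\eta)\mathsf{OPT}$ and length at most $B+\frac12-D$. Put $o$ and the new edge into $C$. Every segment with one marked vertex is shorter than $2D$.

*Step 2: corridors.* Let $S$ be a surviving segment with marked vertices $a\ne b$, and put $f=d(a,\cdot)$. An edge $vv'$ of the path from $a$ to $b$, in this direction, has *reduced length* $d(v,v')+f(v)-f(v')$. The reduced length of any other edge is its length. Reduced lengths are non-negative and sum to $d(S)-d(a,b)<2D$. Charge each to one end of its edge.

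If the interval $[6D,\,d(a,b)-6D]$ is non-empty, choose a constant number of cut values in it. Include its endpoints, and the $f$-values of the ends of the new edge if they fall inside. Choose enough values that the vertices with $f$ strictly between two consecutive ones carry charge at most $\eta D$.

An edge *crosses* the level $\tau$ if exactly one of its ends has $f<\tau$. Every level in $(0,d(a,b))$ is crossed by the path from $a$ to $b$. An edge crosses a set of levels of measure at most its length. So the levels in this range that $S$ crosses more than once have measure less than $2D$.

Consider an open interval between consecutive cut values that is longer than $4D$. It contains levels $\tau<\tau'$, within $2D$ of its two ends, that are each crossed exactly once. Put the crossing edges into $C$.

The vertices of $S$ with $\tau\le f<\tau'$, if there are any, induce a subtree $Z^*$. It is attached to the rest of $T$ only by the crossing edges, at vertices $a'$ and $b'$. Its reduced length is at most $\eta D$, so $d(Z^*)\le d(a',b')+\eta D$. Define its corridor, with ports $a'$ and $b'$, as the set of all $v\in V$ with

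$$\tau\le f(v)<\tau',\qquad d(v,b)\le d(a,b)-2D,\qquad d(a',v)+d(v,b')\le d(a',b')+2\eta D .$$

Any three vertices $x,y,v$ of a tree $Z$ satisfy $d(x,v)+d(v,y)\le2d(Z)-d(x,y)$. Applying this to $S$ and to $Z^*$ shows that the corridor contains $V(Z^*)$.

It contains no other vertex of $T^*$. Indeed, every vertex of $T^*-S$ is at distance at least $\mathrm{gap}(S)>d(a,b)-2D$ from $a$ or from $b$. A vertex lying in two corridors is therefore not in $T^*$, and we remove it from all of them.

The edges of $S$ outside $C$ and the corridors have total length $O(D)$. To see this, note that their reduced length is below $2D$. Moreover, along those on the path from $a$ to $b$, the value $f$ advances in total by at most the measure of $[0,d(a,b)]$ outside the intervals $[\tau,\tau']$, which is $O(D)$.

*Step 3: the hub.* Let $X$ be the forest obtained from $T$ by deleting the corridor vertices and the edges of $C$. For some constant $\Lambda$, we have $d(X)\le\Lambda D$, and $C$ has at most $\Lambda$ vertices. Every component of $X$ contains one of them.

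We use radii $r_0<r_1/2$ with $r_1\le\eta D$. Both are constant multiples of $D$, fixed below. A closed ball of radius $r_0$ around a vertex of $X$ is *heavy* if the edges of $X$ inside it have length above $\eta D$. Take a maximal family of disjoint heavy balls. It has at most $J=\Lambda/\eta$ members.

For a radius $r$, let $\chi(r)$ count the edges of $X$ that have exactly one end in some ball of radius $r$ around a chosen center. Then $\int\chi(r)\,dr\le J\Lambda D$. So some $r\in[2r_0,r_1]$ satisfies

$$r\,\chi(r)\le\frac{J\Lambda D}{\ln(r_1/2r_0)}.$$

Let $V_0$ be the union of these balls of radius $r$, without the corridors. Add their centers and the $\chi(r)=O(1)$ crossing edges to $C$. Then add to $C$ a link from each port of $V_0$ to the center of every ball containing it. The links cost at most $Jr(\Lambda+J+2\chi(r))$. This is at most $D/2$ if we first choose $r_1/D$, and then $r_0/r_1$, small enough.

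Let $Z_0^*$ consist of the vertices of $X$ in $V_0$ and the edges of $X$ between them that are not in $C$. Each of its components contains a port and lies inside one ball. All ports of such a component are linked to the center of that ball. Hence $Z_0^*$ is not needed to keep the rest connected.

*Step 4: small cells.* Choose a maximal set of vertices of $X$ outside $V_0$ with pairwise distances above $r_0/2$. Euler tours of the components of $X$ show that this set has constant size. None of its members is the center of a heavy ball, because $r\ge2r_0$.

Around each member, choose a ball with radius in $[r_0/2,r_0]$ that is crossed by at most $2\Lambda D/r_0$ edges of $X$. In turn, let each ball take the vertices not yet in a cell. Discard the cells that miss $X$. Put the edges of $X$ that join different cells into $C$.

In each new cell, let $Z_i^*$ be the remaining part of $X$, and group the ports by its components. The cell has diameter at most $\eta D$, and $d(Z_i^*)\le\eta D$.

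Finally, let $B_i$ be the least number of the form $\kappa_i+j\eta D/(t+1)$, with an integer $j\ge1$, that is at least $d(Z_i^*)$. Properties (i) and (iii) hold by construction. Property (ii) follows from

$$d(C)+\sum_iB_i\le d(T)+D/2+\eta D.$$

There are $O(\log(B+2))$ choices for $D$, and a constant number for each $j$. Each radius or level matters only through the set of vertices it separates, which leaves $O(n)$ choices for it. Everything else is determined by a constant number of vertices and a constant amount of further data. ∎

### 3.5 Complete Algorithm

Fix the layout of Lemma 7 and a number $P\in[\mathsf{OPT},2\mathsf{OPT}]$. The connector is always bought, so within the cells we give its vertices weight zero. Put $w_i^*=w(Z_i^*)$, $y=D/32$ and $\epsilon'=\eta/(t+1)$.

In cell $i$, run NetWorth with prizes $w$, metric $\lambda d$ and accuracy $\epsilon'$. In the hub, replace any output of negative net worth by the bare ports.

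For $\lambda=0$ we use a spanning tree of the cell instead. If its length is at most $B_i$, we keep it and the cell is finished. For $\lambda=w(V)+P+1$, Theorem 2 and the integrality of $d$ show that the output has length at most $d(Z_i^*)\le B_i$.

Bisect between these two values until the interval is shorter than $\epsilon'P/(\alpha B_i)$, and let $\lambda$ be its lower end. We obtain feasible forests $Z^-$ and $Z^+$ with $d(Z^-)\le B_i<d(Z^+)$ and

$$w(Z^\pm)-\lambda d(Z^\pm)\ \ge\ \max\{w_i^*-\alpha\lambda B_i,\ \ w_i^*/\alpha-\lambda B_i\}-2\epsilon'P.\tag{5}$$

In the hub, the left-hand side is also non-negative. We write $\mathrm{ex}(Z)=d(Z)-\kappa_i$ for the *excess* of a graph in cell $i$.

**Lemma 8.** If $\mathrm{ex}(Z^+)\ge y$, the non-port vertices of $Z^+$ can be covered by at most $2\,\mathrm{ex}(Z^+)/y$ graphs $Y_j$ with

$$\mathrm{ex}(Y_j)\le3y+2\eta D,\qquad\sum_j\mathrm{ex}(Y_j)\le(1+128\eta)\,\mathrm{ex}(Z^+).$$

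Every component of each $Y_j$ contains a port. In a corridor, each $Y_j$ is feasible.

*Proof.* In the hub or a small cell, identify the ports and apply Lemma 1 to a spanning tree of the resulting graph. Join each piece without a port to one, at cost at most $\eta D$.

In a corridor, apply Lemma 1 to $Z^+$ with the reduced lengths defined by $f=d(a,\cdot)$. These sum to $\mathrm{ex}(Z^+)$. Suppose a piece meets the path from $a$ to $b$ in a subpath from $v$ to $v'$. If it misses that path, let $v=v'$ be any of its vertices. Add the edges $av$ and $v'b$. The excess of the result is at most the reduced length of the piece plus $d(a,v')+d(v',b)-d(a,b)\le2\eta D$. ∎

**Lemma 9.** We can find feasible graphs in $V_1,\dots,V_t$ with total length at most $\sum_{i\ge1}B_i+4y$ and total weight at least $(1-160\eta)\sum_{i\ge1}(w_i^*/\alpha-2\epsilon'P)$.

*Proof.* In an unfinished cell $i$, choose $\theta$ with $(1-\theta)d(Z^-)+\theta d(Z^+)=B_i$. By (5), the mixture that takes $Z^+$ with probability $\theta$, and $Z^-$ otherwise, has expected weight at least $w_i^*/\alpha-2\epsilon'P$. If $\mathrm{ex}(Z^+)<y$, we keep this mixture.

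Otherwise apply Lemma 8, and put $\zeta=1-160\eta$. For each $j$, with probability $\zeta\theta$, take $Y_j$ in a corridor and $Z^-\cup Y_j$ in a small cell. Since $\theta\,\mathrm{ex}(Z^+)\le\eta D$, these probabilities total at most $64\eta$. With the remaining probability take $Z^-$.

The expected weight is at least $\zeta$ times that of the mixture. We have $\mathrm{ex}(Z^-)\le\eta D\le32\eta\,\mathrm{ex}(Z^+)$, so the expected excess is at most

$$\mathrm{ex}(Z^-)+\theta(1-32\eta)\,\mathrm{ex}(Z^+)\le(1-\theta)\,\mathrm{ex}(Z^-)+\theta\,\mathrm{ex}(Z^+).$$

In both cases, the expected length is at most $B_i$, and every option has excess in $[0,4y]$.

Now maximize the expected total weight over all distributions on these options, one per cell, subject to the single constraint on expected total length. A basic optimal solution of this linear program is fractional in at most one cell. In that cell, take the heaviest option in its support. This adds at most $4y$ to the length. ∎

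**Lemma 10.** Let $\rho_\alpha=\alpha+\frac1{8(2\alpha-1)}$. We can find a feasible graph in the hub with length at most $B_0+4y$ and weight at least $(1-128\eta)(w_0^*-2\epsilon'P)/\rho_\alpha$.

*Proof.* Assume the hub is unfinished, and put $c_1=d(Z^-)$ and $c_2=d(Z^+)$. For any $x\in[0,c_2]$ and any non-negative weights on the non-ports, we can buy a fraction $(1-128\eta)x/c_2$ of the weight of $Z^+$ at length at most $x+4y$. Indeed, if $c_2<y$, take all of $Z^+$. Otherwise assign each vertex to one graph $Y_j$ of Lemma 8 that contains it. Take these graphs in decreasing order of weight per length, until their length reaches $x$ or none is left.

Let $\mu\ge0$ be the smaller of the two left-hand sides of (5). Then $\mu+\alpha\lambda B_0\ge w_0^*-2\epsilon'P$. Put $s=c_2/B_0>1$. We form two candidates, and omit the factor $1-128\eta$ from their weights.

The first candidate adds to the ports a portion of $Z^+$ with $x=B_0$. Its weight is at least

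$$A_1=\mu/s+\lambda B_0.$$

The second adds to $Z^-$ a portion of $Z^+$ with $x=B_0-c_1$, counting only weight outside $Z^-$. With $q=x/c_2$, its weight is at least

$$(1-q)\,w(Z^-)+q\,w(Z^+)\ \ge\ \mu+\lambda(B_0-qc_1)\ \ge\ \mu+\lambda B_0\Big(1-\frac1{4s}\Big)=:A_2 .$$

If $s\le\alpha$, then $\alpha A_1\ge\mu+\alpha\lambda B_0$. Otherwise consider the non-negative coefficients

$$\gamma_1=\frac{4s^2(\alpha-1)+s}{(2s-1)^2},\qquad\gamma_2=\frac{4s(s-\alpha)}{(2s-1)^2}.$$

They satisfy $\gamma_1A_1+\gamma_2A_2=\mu+\alpha\lambda B_0$ and

$$\gamma_1+\gamma_2=\alpha+\frac{s-\alpha}{(2s-1)^2}\le\rho_\alpha,$$

because $(2s-1)^2=\big((2\alpha-1)+2(s-\alpha)\big)^2\ge8(2\alpha-1)(s-\alpha)$. The better candidate therefore has the required weight. ∎

**Algorithm 2: BudgetedTree**

1. Let $w_{\max}$ be the largest weight of a vertex within distance $B$ of $o$. If it is zero, return $o$.
2. For every $P=2^jw_{\max}$ with $0\le j\le\lceil\log_2n\rceil$, and every layout listed by Lemma 7:
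   - compute $Z^-$ and $Z^+$ in each unfinished cell, skipping the guess if some cell yields no solution within its budget;
   - apply Lemmas 9 and 10, and take the union of the results with $C$.
3. Among the single vertex $o$ and the connected results of length at most $B$, select the heaviest. Expand its edges into shortest paths and return a spanning tree.

We restate the main result and complete its proof.

**Theorem 1.** Let $\rho=1+\frac1e+\frac{e}{8(e+2)}<1.4399$. For every fixed $\epsilon>0$ there is a deterministic polynomial-time algorithm for BT that returns a tree containing the root, with cost at most $B$ and weight at least $\mathsf{OPT}/(\rho+\epsilon)$. In particular, KCT has a deterministic $1.44$-approximation.

*Proof.* Since $w_{\max}\le\mathsf{OPT}\le n\,w_{\max}$, some iteration uses $P\in[\mathsf{OPT},2\mathsf{OPT}]$ and the layout of Lemma 7. Its result is connected and contains $o$. Its length is at most

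$$d(C)+\sum_iB_i+8y\le B+\tfrac12 .$$

Lengths are integers, so the length is at most $B$.

The cells are disjoint. By Lemmas 7, 9 and 10, the weight is at least

$$\frac{1-160\eta}{\rho_\alpha}\Big(w(C)+\sum_iw_i^*-2(t+1)\epsilon'P\Big)\ \ge\ \frac{(1-160\eta)(1-5\eta)}{\rho_\alpha}\,\mathsf{OPT},$$

where $w(C)$ is the original weight of the connector. As $\alpha\to1+1/e$, we have $\rho_\alpha\to\rho$. Choosing $\alpha$ and $\eta$ according to $\epsilon$ proves the guarantee. Section 4 verifies the running time. ∎

## 4 Implementation Details

We check that the running time is polynomial for fixed $\epsilon$.

NetWorth tries $m^I\le2^{mI}\le n$ sequences of scales, each of length $O(\log n)$. Consecutive scales differ by a factor of at most $2^{2m}$, so $\ell/u$ and $M$ are bounded by constants. Thus all twigs, boughs and sets $S$ can be enumerated in polynomial time. So can the trees $T_S$, which have constant size after shortcutting.

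The vertex set is the same at every scale. All distances are integer combinations of the input distances and $h_0/10$, and they never increase. All prizes are multiples of $h_0$, and their total never increases. Hence these numbers have polynomial encoding length.

BudgetedTree examines polynomially many guesses and makes polynomially many calls to NetWorth for each. The degree of the resulting polynomial is very large, and we have not implemented the algorithm.

## 5 Related Work

For budgeted trees, Johnson et al. [8] gave a $(5+\epsilon)$-approximation, and Levin [9] improved this to $4+\epsilon$. Bonsai [13] reaches $5(1+\epsilon)$ for KCT with only polylogarithmically many primal-dual computations. Paul et al. [11] proved the factor $2$; their erratum retains it for the unrooted problem and withdraws it for the rooted one.

Two recent papers are closest to our techniques. Gholami et al. [6] give a $1.94281$-approximation for $k$-MST, based on a Lagrangian-multiplier-preserving prize-collecting algorithm with factor $2\sqrt2-1+\epsilon\approx1.83$. With one port, Theorem 2 is a guarantee of this kind with factor close to $1+1/e$, up to its additive error. The idea of compressing small scales into an adjusted metric appears in their multiscale metric test.

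Li et al. [10] approximate Steiner tree within $1.288$. They separate scales, solve a linear program over terminal sets of constant size, and sample these sets over time, connecting new terminals to earlier ones. $\mathsf{Pack}$ is a prize-collecting version of that procedure, and their simpler analysis also gives $1+1/e$. That analysis uses the fact that every terminal is fully covered, together with additional constraints in the linear program. Lemma 2 allows optional vertices and needs only the packing constraints of (1).

Several other ingredients are classical. The growth process in Lemma 2 modifies that of Goemans and Williamson [7]. Buying a fixed part of a tree in advance resembles the loss contraction of Robins and Zelikovsky [12], and sampling components over time goes back to Byrka et al. [3]. The search over $\lambda$ follows [4, 13]. Guessing vertices of the optimum so that pieces can be reattached cheaply is due to Arora and Karakostas [1]. Measuring a route by its excess is due to Blum et al. [2].

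## 6 Conclusions

We have shown that KCT, and the budgeted tree problem with non-negative weights and non-negative integer costs, admit a deterministic polynomial-time $1.44$-approximation. The ratio has two sources. The term $1+1/e$ comes from rounding (1), and the remaining $0.072$ comes from combining two Lagrangian solutions in the hub.

We do not know whether the second loss can be avoided, or whether the sharper Steiner tree analysis of [10] extends to optional vertices. It would also be valuable to reach a comparable guarantee with a practical running time.
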